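# Separators with the Fewest Clauses in Continuous Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blondin and Esparza showed that unreachability between two markings of a continuous Petri net, with places $P$ and transitions $T$, is certified by a locally closed bi-separator. This is an invariant in disjunctive normal form (DNF) with at most $2|T|+1$ clauses, computable in polynomial time and checkable in NC. They treat convex polytopes of markings by altering the net, and they raise the problem of finding minimal explanations.

We solve this problem when size is measured by the number of clauses. Given nonempty convex polytopes $A$ and $B$ such that $A$ cannot reach $B$, we compute in polynomial time a locally closed separator, in the given net, that has the *fewest clauses among all separators in DNF*. In nested form, it has at most three times as many atoms as any quantifier-free separator. With auxiliary multipliers, it can be checked in $\mathrm{TC}^0\subseteq\mathrm{NC}$.

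For two markings, we obtain a locally closed bi-separator with at most $\min(|P|,\lceil |T|/2\rceil)+1$ clauses. Among reflexive bi-separators in DNF, a class that contains those of Blondin and Esparza, it has the fewest clauses, and the bound is tight.

## 1. Introduction

Many safety properties of concurrent systems say that a Petri net cannot go from a set $A$ of initial markings to a set $B$ of bad markings. A natural proof of such a property is a *separator*: a formula that holds on $A$, is preserved by every transition, and fails on $B$. For Petri nets with the usual discrete semantics, unreachability between markings always has a separator in Presburger arithmetic [Ler12], but it may be enormous.

*Continuous* Petri nets, whose transitions fire by arbitrary positive real amounts, behave much better. Their reachability problem is P-complete [FH15], and it remains in P when $A$ and $B$ are convex polytopes [BH17]. Every discrete run is a continuous run, so they are also used to prove discrete nets safe [BFHH17]. Blondin and Esparza [BE24, Thm. 5.1] proved that continuous unreachability between two markings is witnessed by a *locally closed bi-separator*. This is a formula in DNF over pairs of markings, with at most $2|T|+1$ clauses of at most $2|T|+1$ atoms each. It can be built in polynomial time and checked in NC.

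Their theorem leaves two questions. First, a separator that is meant to explain a result should be as small as the instance permits, and minimal explanations are proposed as a research direction in the conclusion of [BE24]. Problems of this kind tend to be hard. It is NP-complete to decide whether two finite sets can be separated by two hyperplanes [Meg88], and interpolants of linear arithmetic are shrunk by heuristics [SPDA14, ABKS15]. Second, when $A$ and $B$ are polytopes, checking an arbitrary locally closed bi-separator is coNP-hard. The certificates of [BE24, Sect. 7] are therefore invariants of another net, into which $A$ and $B$ have been encoded.

We address both questions with one construction. For nonempty polytopes $A$ and $B$ with no run from $A$ to $B$, we compute in polynomial time a locally closed separator in the original net. Its number of clauses $r$ is at most $|P|+1$, and *no separator in DNF has fewer clauses*, whether locally closed or not. The formula can also be written with at most $3r$ atoms, while every quantifier-free separator has at least $r$. It comes with a certificate that can be checked in $\mathrm{TC}^0$.

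Minimality follows from a min–max theorem. Our separators are described by *ladders*, which are sequences of siphons, monotone affine functions and traps. Lower bounds are given by *towers*, which are descending chains of convex sets that alternate between markings reachable from $A$ and markings that reach $B$. The algorithm builds a ladder and a tower of the same height.

We then return to the setting of [BE24, Thm. 5.1], and lower the number of clauses from $2|T|+1$ to
$$r\le\min(|P|,\lceil |T|/2\rceil)+1,$$
with at most $r+1$ atoms per clause. Like the bi-separators built in [BE24], ours are *reflexive*: they hold on every pair $(m,m)$. Among reflexive bi-separators in DNF they have the fewest clauses on every instance, and the bound is attained. If reflexivity is dropped, we only approximate the fewest clauses of a locally closed bi-separator, within a factor of two. We also show that separators and bi-separators in DNF need quadratically many atom occurrences in the worst case.

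Several ingredients come from earlier work. Alternating the state equation with siphons and traps is due to Fraca and Haddad [FH15], and turning this alternation into a locally closed formula is due to Blondin and Esparza. Geometrically, a ladder is a lexicographic separation of convex sets [MS87], and our algorithm is a form of facial reduction [BW81, Sco25]. Towers are inspired by Hausdorff's chains of alternating closures [Hau14]. A greedy procedure is similarly known to give lexicographic ranking functions of least dimension [ADFG10]. What is new here is the lower bound against arbitrary DNF formulas, and a small invariant that meets it. Recent work has developed continuous reachability [BFLP26] and the invariants of discrete nets [BLS26] in other directions.

Section 2 fixes notation. Sections 3 and 4 introduce ladders and towers. Section 5 proves the main theorem, and Section 6 explains how to check its output. Section 7 treats bi-separators, and Section 8 gives the quadratic lower bound.

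## 2. Preliminaries

**Vectors and convex sets.** For a nonnegative vector $x$, let $\operatorname{supp}(x)$ be its set of positive coordinates, and let $x(S)=\sum_{s\in S}x(s)$. We write $\operatorname{cl}C$, $\operatorname{aff}C$ and $\operatorname{ri}C$ for the closure, affine hull and relative interior of $C$. For nonempty convex sets $C$ and $C'$, the following holds [Roc70, §6]:

- **(I1)** $\operatorname{ri}C=\operatorname{ri}(\operatorname{cl}C)\neq\emptyset$. If $a\in\operatorname{ri}C$, $b\in C$ and $0<\varepsilon\le1$, then $(1-\varepsilon)b+\varepsilon a\in\operatorname{ri}C$.
- **(I2)** Taking relative interiors commutes with affine images, products and sums.
- **(I3)** If $\operatorname{ri}C\cap\operatorname{ri}C'$ is nonempty, then it equals $\operatorname{ri}(C\cap C')$.

**Petri nets.** A *net* $\mathcal N$ has finite sets $P$ of places and $T$ of transitions. Each $t\in T$ has an input vector $\Delta_t^-\in\mathbb N^P$ and an output vector $\Delta_t^+\in\mathbb N^P$, and we write $t\colon\Delta_t^-\to\Delta_t^+$. Its effect $\Delta_t=\Delta_t^+-\Delta_t^-$ is column $t$ of a matrix $F$.

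A *marking* is a vector $m\in\mathbb R_+^P$. If $\alpha>0$ and $m\ge\alpha\Delta_t^-$, then $m\xrightarrow{\alpha t}m+\alpha\Delta_t$. A *run* is a finite sequence of such steps, and its *support* is the set of transitions that it uses. We write $m\to^*m'$ if some run leads from $m$ to $m'$, and $A\to^*B$ if this holds for some $m\in A$ and $m'\in B$. The sets $\mathrm{post}^*(A)$ and $\mathrm{pre}^*(B)$ consist of the markings reachable from $A$ and the markings that reach $B$.

Runs can be scaled, and they remain valid when tokens are added. So if $m_1\to^*m_1'$ and $m_2\to^*m_2'$, then each convex combination of $m_1,m_2$ reaches the same combination of $m_1',m_2'$. This gives the well-known fact that $\mathrm{pre}^*(B)$ is convex whenever $B$ is.

The net $\mathcal N_U$ keeps only the transitions of $U\subseteq T$. The *transpose* $\mathcal N^{\mathsf T}$ exchanges inputs and outputs, and so reverses runs. For $U\subseteq T$ and $Z\subseteq P$, let
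$$\operatorname{cone}(U)=\{Fx: x\ge0,\ \operatorname{supp}(x)\subseteq U\},\qquad O(Z)=\{m\in\mathbb R_+^P:m(Z)=0\}.$$
By (I2), $\operatorname{ri}\operatorname{cone}(U)=\{Fx:x\ge0,\ \operatorname{supp}(x)=U\}$. The set $\operatorname{ri}O(Z)$ consists of the markings with support $P\setminus Z$.

**Theorem 2.1** ([FH15]; see [BE24, Thm. 3.1]). *There is a run with support $U$ from $m$ to $m'$ iff $m'=m+Fx$ for some $x\ge0$ with support $U$, some run with support $U$ starts in $m$, and some run with support $U$ ends in $m'$.*

**Siphons and traps.** For $Z\subseteq P$, let $Z^\bullet$ and ${}^\bullet Z$ be the sets of transitions that consume from $Z$ and that produce into $Z$. A transition in either set *touches* $Z$. The set $Z$ is a *siphon* if ${}^\bullet Z\subseteq Z^\bullet$, and a *trap* if $Z^\bullet\subseteq{}^\bullet Z$. Both families are closed under union, and transposition exchanges them. An empty siphon stays empty. We use the following standard fact (cf. [FH15]), and also its transpose for traps and backward runs.

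**Lemma 2.2.** *Let $Z$ be the largest siphon of $\mathcal N_W$ that is empty at $m$, and let $U=W\setminus Z^\bullet$. There is $x\ge0$ with support $U$ such that, for all $\varepsilon\in(0,1]$, the marking $m+\varepsilon Fx$ has support $P\setminus Z$ and is reached from $m$ by a run with support $U$.*

*Proof.* Fire all enabled transitions of $W$, by amounts too small to empty a place. Repeat until a full round marks no new place. The places that are still empty form a siphon of $\mathcal N_W$ that is empty at $m$. They include $Z$, so they are exactly $Z$. Hence the run has support $U$. Let $x$ record the total amounts fired. Multiplying all amounts by $\varepsilon$ gives the remaining runs. ∎

**Linear arithmetic.** An *atom* is an inequality $h\ge0$ or $h>0$ with $h$ affine. It is *homogeneous* if $h(0)=0$. A *clause* is a conjunction of atoms, and a formula in *DNF* is a disjunction of clauses. Formulas are interpreted over markings. As in [BE24], a *polytope* is the set of markings that satisfy a clause, so it need not be closed or bounded. Inputs to algorithms are rational and written in binary. For affine $f$, let $f[t]=f(\Delta_t)-f(0)$. Firing $\alpha t$ changes $f$ by $\alpha f[t]$.

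**Lemma 2.3** (Motzkin; see [Sch86]). *A system of atoms over real variables, with functions $h_1,\dots,h_k$, has no solution iff there are $\gamma,\lambda_1,\dots,\lambda_k\ge0$ such that $\gamma+\sum_j\lambda_jh_j$ is identically zero, and either $\gamma>0$ or $\lambda_j>0$ for some strict atom.*

We call such multipliers a *refutation*. Linear programming finds a solution or a refutation in polynomial time.

### 2.1. Separators and local closure

A *separator* for $(A,B)$ is a formula that holds on $A$, fails everywhere on $B$, and is preserved by every step. It therefore holds on $\mathrm{post}^*(A)$ and fails on $\mathrm{pre}^*(B)$.

The next notions are taken from [BE24]. An atom $\psi$ *$t$-implies* an atom $\psi'$, written $\psi\leadsto_t\psi'$, if $\psi(m)$ and $m\xrightarrow{\alpha t}m'$ imply $\psi'(m')$. A clause $t$-implies another if each atom of the second is $t$-implied by an atom of the first. A formula in DNF is *locally closed* if, for every $t\in T$, each of its clauses $t$-implies one of its clauses. Such a formula is preserved by every step.

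In [BE24] this definition is applied to homogeneous formulas over pairs of markings. We do not require homogeneity of separators, since $A$ and $B$ may lie on a common ray. We do require it for locally closed bi-separators in Section 7.

## 3. Ladders as certificates

A ladder discards transitions in rounds. Each round removes the transitions disabled by an empty siphon, then those that increase a monotone function, and then those that mark a trap.

**Definition 3.1.** A *ladder* of height $r\ge1$ consists of sets of places $Z_1\subseteq R_1\subseteq\dots\subseteq Z_r\subseteq R_r$, affine functions $f_1,\dots,f_r$, and a flag that says whether it is *capped*. Let $W_0=T$ and
$$U_i=W_{i-1}\setminus Z_i^\bullet,\qquad V_i=\{t\in U_i:f_i[t]=0\},\qquad W_i=V_i\setminus{}^\bullet R_i.$$
For every $i$, we require that:

- **(L1)** $Z_i$ is a siphon of $\mathcal N_{W_{i-1}}$;
- **(L2)** $f_i[t]\ge0$ for all $t\in U_i$;
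- **(L3)** $R_i$ is a trap of $\mathcal N_{V_i}$.

Let $g_i(m)=f_i(m)+m(R_i)$, except that $g_r=1$ if the ladder is capped. The *formula* of the ladder is $\varphi_1\vee\dots\vee\varphi_r$, where
$$\varphi_i(m)\;=\;\big(m(Z_i)\le0\big)\wedge\bigwedge_{j\le i}\big(f_j(m)\ge0\big)\wedge\big(g_i(m)>0\big).$$
The atom $1>0$ of a capped ladder is omitted.

By (L1), no transition of $U_i$ touches $Z_i$. By (L3), no transition of $W_i$ touches $R_i$. Since the sets $Z_i$ increase, the formula is equivalent to its *nested form* $\psi_1$, where $\psi_{r+1}$ is false and
$$\psi_i=\big(m(Z_i)\le0\big)\wedge\big(f_i\ge0\big)\wedge\big(g_i>0\ \vee\ \psi_{i+1}\big).$$
The nested form has at most $3r$ atom occurrences.

**Proposition 3.2.** *The formula of a ladder is locally closed.*

*Proof.* Fix $i$ and $t$. Suppose that $t\in U_j$ for some $j\le i$. Then $t$ does not touch $Z_j\subseteq Z_i$, so $(m(Z_i)\le0)\leadsto_t(m(Z_j)\le0)$. By (L2), we also have $(f_\ell\ge0)\leadsto_t(f_\ell\ge0)$ for all $\ell\le j$. To obtain $\varphi_i\leadsto_t\varphi_j$, it thus suffices to treat the atom $g_j>0$, when it is present.

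Since $T=W_0\supseteq U_1\supseteq W_1\supseteq\dots\supseteq U_i\supseteq W_i$, there are three cases.

- *Case $t\in W_i$.* We have $f_i[t]=0$, and $t$ does not touch $R_i$. So $(g_i>0)\leadsto_t(g_i>0)$, and $\varphi_i\leadsto_t\varphi_i$.
- *Case $t\in U_j\setminus W_j$ with $j\le i$.* Either $f_j[t]>0$, or $f_j[t]=0$ and $R_j$ is marked after firing $t$. So $(f_j\ge0)\leadsto_t(g_j>0)$, and $\varphi_i\leadsto_t\varphi_j$.
- *Case $t\in W_{j-1}\setminus U_j$ with $j\le i$.* Then $t$ consumes from $Z_i$. The atom $m(Z_i)\le0$ disables $t$, and so it $t$-implies every atom. ∎

**Definition 3.3.** Let $A_i=\{m\in A:g_j(m)\le0\text{ for all }j<i\}$. A ladder is a *ladder for $(A,B)$* if:

- **(L4)** for all $i\le r$, every $m\in A_i$ satisfies $m(Z_i)=0$ and $f_i(m)\ge0$, and moreover $A_{r+1}=\emptyset$;
- **(L5)** for all $i\le r$, we have $g_i\le0$ on $B$. If the ladder is capped, the condition for $i=r$ is instead that $f_r<0$ on $B$.

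**Proposition 3.4.** *The formula of a ladder for $(A,B)$ is a locally closed separator for $(A,B)$.*

*Proof.* Let $m\in A$, and let $i\le r$ be largest with $m\in A_i$. Then $g_i(m)>0$, and (L4) gives the other atoms of $\varphi_i$. By (L5), every clause has an atom that fails on $B$. Proposition 3.2 gives local closure. ∎

**Example 3.5.** The running example of [BE24] has the transitions
$$t_1\colon p_1\to p_2,\quad t_2\colon 2p_1+p_4\to p_3+p_4,\quad t_3\colon 2p_1+p_2\to p_1+p_3,\quad t_4\colon p_3\to p_4.$$
Take $A=\{2p_1\}$ and $B=\{p_3\}$. An uncapped ladder for $(A,B)$ is given by $Z_1=\emptyset$, $f_1(m)=m(p_4)$ and $R_1=\{p_1,p_2,p_4\}$. Up to trivial atoms, its formula is $m(p_1)+m(p_2)+2m(p_4)>0$.

## 4. A lower bound on the size of separators

This section is purely geometric. Let $X$ and $Y$ be sets of markings. An *interpolant* for $(X,Y)$ is a formula that holds on $X$ and fails everywhere on $Y$. Every separator for $(A,B)$ is an interpolant for $(\mathrm{post}^*(A),\mathrm{pre}^*(B))$.

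**Definition 4.1.** A *tower* of height $r$ for $(X,Y)$ is a chain of nonempty convex sets
$$C_1\supseteq G_1\supseteq C_2\supseteq\dots\supseteq G_{r-1}\supseteq C_r$$
such that $\operatorname{ri}C_i\subseteq X$ for all $i\le r$, and $\operatorname{ri}G_i\cap Y\ne\emptyset$ for all $i<r$.

One clause may cover parts of several levels of a tower. We therefore count linearly independent functions, using the next lemma to obtain one from each level.

**Lemma 4.2.** *Let $G\subseteq C$ be convex sets, let $b\in\operatorname{ri}G$, and let $H$ be a finite set of affine functions that vanish at $b$. Suppose that, at every point of $\operatorname{ri}C$ close enough to $b$, some function of $H$ is nonzero. Then some linear combination of $H$ vanishes on $G$ but not on all of $C$.*

*Proof.* Let $\pi(m)=(h(m))_{h\in H}$. As $\pi(b)=0$, the set $L=\pi(\operatorname{aff}G)$ is a linear subspace. Pick $a\in\operatorname{ri}C$. If $\pi(a)\notin L$, then a linear form that vanishes on $L$ but not at $\pi(a)$ gives the desired combination.

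Otherwise, $\pi(a)=\pi(a')$ for some $a'\in\operatorname{aff}G$. The point $b_\varepsilon=(b-\varepsilon a')/(1-\varepsilon)$ lies in $\operatorname{aff}G$ and tends to $b$ as $\varepsilon\to0$. So it lies in $G$ for small $\varepsilon>0$. By (I1),
$$m_\varepsilon=(1-\varepsilon)b_\varepsilon+\varepsilon a=b+\varepsilon(a-a')$$
lies in $\operatorname{ri}C$. It tends to $b$ and satisfies $\pi(m_\varepsilon)=0$, which contradicts the hypothesis. ∎

**Proposition 4.3.** *Let $X$ and $Y$ be disjoint, with $Y$ nonempty and convex. If $(X,Y)$ has a tower of height $r$, then:*

1. *every interpolant in DNF has at least $r$ clauses;*
2. *every quantifier-free interpolant has at least $r$ distinct atoms;*
3. *$r\le\dim C_1+1$.*

*Proof.* Pick $b_i\in\operatorname{ri}G_i\cap Y$ for each $i<r$.

(1) Let $D$ be the solution set of a clause. Call *candidates* the constant $1$ and the functions of the strict atoms of this clause. They are positive on $D$ and nonnegative on $\operatorname{cl}D$.

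We claim that some candidate $h_D$ vanishes on $Y\cap\operatorname{cl}D$. Otherwise, choose for each candidate a point of $Y\cap\operatorname{cl}D$ where it is positive. The average of these points lies in the convex set $Y\cap\operatorname{cl}D$, so it satisfies the non-strict atoms. It also satisfies the strict atoms. Hence it lies in $Y\cap D$, which is impossible.

For $i<r$, let $H_i=\{h_D:b_i\in\operatorname{cl}D\}$. These functions vanish at $b_i$. Every $m\in\operatorname{ri}C_i$ lies in some $D$. If $m$ is close enough to $b_i$, then $b_i\in\operatorname{cl}D$, since there are finitely many clauses. In that case $h_D\in H_i$ and $h_D(m)>0$. Lemma 4.2 thus yields a combination $e_i$ of $H_i$ that vanishes on $G_i$ but not on $C_i$. Finally, let $e_r=h_D$ for some $D$ that meets $C_r$.

For each $j$, the functions $e_1,\dots,e_{j-1}$ vanish on $C_j$, while $e_j$ does not. So $e_1,\dots,e_r$ are linearly independent. They lie in the span of the functions $h_D$, of which there is one per clause.

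(2) Let $h_1,\dots,h_k$ be the functions of the distinct atoms. As $X$ and $Y$ are nonempty, $k\ge1$. So assume $r\ge2$.

A point of $X$ and a point of $Y$ must differ on some $h_j$. Hence Lemma 4.2 applies to $G_i\subseteq C_i$ and the functions $h_j-h_j(b_i)$. As before, it yields independent functions $e_1,\dots,e_{r-1}$, which all vanish on $G_{r-1}$. The set $G_{r-1}$ meets both $X$ and $Y$, so some $h_j$ is not constant on it. Thus $e_1,\dots,e_{r-1},h_j,1$ are $r+1$ independent functions in the span of $h_1,\dots,h_k,1$.

(3) If $\operatorname{aff}G_i=\operatorname{aff}C_i$, then $b_i\in\operatorname{ri}G_i\subseteq\operatorname{ri}C_i\subseteq X$, which is impossible. So $\dim C_{i+1}\le\dim G_i<\dim C_i$. ∎

## 5. Constructing separators with the fewest clauses

We now show that the bound of Section 4 is always met by a ladder.

**Theorem 5.1.** *Given a net and nonempty polytopes $A,B$ with $A\not\to^*B$, one can compute in polynomial time a ladder for $(A,B)$ whose height $r$ satisfies the following.*

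1. *The pair $(\mathrm{post}^*(A),\mathrm{pre}^*(B))$ has a tower of height $r$.*
2. *The formula of the ladder is a locally closed separator with $r$ clauses, and every separator for $(A,B)$ in DNF has at least $r$ clauses.*
3. *The nested form has at most $3r$ atoms, and every quantifier-free separator for $(A,B)$ has at least $r$ atoms.*
4. *$r\le\min(|P|,\ \dim A+\operatorname{rank}F)+1$.*

*If $A$ is given by homogeneous atoms, then the formula is homogeneous.*

Each round needs one function that captures all the information in the state equation. We obtain it by the argument behind strict complementarity in linear programming [GT56].

**Lemma 5.2.** *Let $A'$ be a nonempty polytope given by non-strict atoms, let $B$ be a polytope, let $U\subseteq T$, and let $K=A'+\operatorname{cone}(U)$. In polynomial time, one can decide whether $K$ meets $B$ and compute an affine function $f$, nonnegative on $K$, with the following properties.*

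- *(a) If $K\cap B=\emptyset$, then $f<0$ on $B$.*
- *(b) Otherwise, one also computes a marking $b\in B$ such that $b\in\operatorname{ri}(K\cap\{f=0\})$, and $f(m)+m(P\setminus\operatorname{supp}(b))\le0$ for all $m\in B$.*

*If the atoms of $A'$ are homogeneous, then $f(0)=0$.*

*Proof.* Let $\alpha_j$ and $\beta_\ell$ be the functions of the atoms of $A'$ and $B$. We include all atoms $m(p)\ge0$ in both lists. Then $K$ meets $B$ iff the following system $\Sigma$ has a solution $(a,x)\in\mathbb R^P\times\mathbb R^U$:
$$\alpha_j(a)\ge0,\qquad x(t)\ge0,\qquad\beta_\ell(a+Fx)\ge0\ \ (\text{or}>0\text{, as in }B).$$
In both cases we will find nonnegative multipliers such that
$$\gamma+\sum_j\lambda_j\alpha_j(a)+\sum_{t\in U}\mu_tx(t)+\sum_\ell\nu_\ell\beta_\ell(a+Fx)=0\quad\text{for all }a,x.\tag{1}$$
We then set $f=-\gamma-\sum_\ell\nu_\ell\beta_\ell$, so that
$$f(a+Fx)=\sum_j\lambda_j\alpha_j(a)+\sum_{t\in U}\mu_tx(t).\tag{2}$$
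This shows that $f\ge0$ on $K$, and that $f(0)=0$ in the homogeneous case.

(a) Take a refutation of $\Sigma$. Either $\gamma>0$, or $\nu_\ell>0$ for a strict atom of $B$. So $f<0$ on $B$.

(b) Call a constraint of $\Sigma$ *tight* if its function is zero on all solutions. By averaging solutions, we obtain a solution $s=(a,x)$ at which all other constraints are positive. Let $b=a+Fx$.

Making one tight constraint strict yields a system with no solution. Take a refutation of it, and evaluate the identity at $s$. This shows that $\gamma$ and the multipliers of all non-tight constraints are zero. The strict constraints of $\Sigma$ are not tight, so the chosen constraint has a positive multiplier. Adding these refutations and scaling, we obtain (1) with $\gamma=0$, with multipliers at least $1$ on tight constraints, and with multipliers $0$ elsewhere.

Let $\Pi$ be the subset of $A'\times\mathbb R_+^U$ on which the tight constraints among $\alpha_j\ge0$ and $x(t)\ge0$ are equalities. By (2), $K\cap\{f=0\}$ is the image of $\Pi$ under $(a,x)\mapsto a+Fx$. All other constraints of $\Pi$ are positive at $s$, so $s\in\operatorname{ri}\Pi$. By (I2), $b\in\operatorname{ri}(K\cap\{f=0\})$.

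If $b(p)=0$, then the constraint that comes from the atom $m(p)\ge0$ of $B$ is tight. Hence $-f(m)=\sum_\ell\nu_\ell\beta_\ell(m)\ge m(P\setminus\operatorname{supp}(b))$ on $B$.

The construction solves $\Sigma$ and one variant of it per constraint, so it takes polynomial time. ∎

> **Algorithm 1: construction of a ladder for $(A,B)$.**
>
> Let $A_1=A$ and $W_0=T$. For $i=1,2,\dots$, as long as $A_i\ne\emptyset$:
>
> 1. Let $Z_i$ be the largest siphon of $\mathcal N_{W_{i-1}}$ that is empty at all markings of $A_i$.
> 2. Apply Lemma 5.2 to $K_i=\operatorname{cl}A_i+\operatorname{cone}(U_i)$ and $B$. This gives $f_i$ and, in case (b), a marking $b_i$.
> 3. In case (a), let $R_i=Z_i$, cap the ladder and stop.
> 4. In case (b), let $R_i$ be the largest trap of $\mathcal N_{V_i}$ that is empty at $b_i$, and let $A_{i+1}=A_i\cap\{g_i\le0\}$.
>
> The objects $U_i$, $V_i$, $W_i$ and $g_i$ are those of Definition 3.1.

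*Proof of Theorem 5.1.* We first check the conditions on each round. Condition (L1) holds by construction, and $m(Z_i)=0$ and $f_i\ge0$ hold on $A_i$. Condition (L2) holds because $f_i\ge0$ on the nonempty set $K_i$, which is closed under adding $\Delta_t$ for $t\in U_i$.

No transition of $U_i$ touches $Z_i$. So $Z_i$ is a trap of $\mathcal N_{V_i}$, and all vectors of $K_i$ vanish on $Z_i$. This gives (L3) and $Z_i\subseteq R_i$ in both cases. In case (b), both $f_i(m)$ and $m(R_i)$ vanish on $A_{i+1}$. As no transition of $W_i$ touches $R_i$, we get $R_i\subseteq Z_{i+1}$.

Condition (L5) follows from Lemma 5.2, since $R_i\subseteq P\setminus\operatorname{supp}(b_i)$ in case (b). If the algorithm stops after round $r$, then $A_{r+1}=\emptyset$, and so it returns a ladder for $(A,B)$.

*The tower.* Suppose that the algorithm enters round $k$. Then all earlier rounds were in case (b). Define
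$$C_i=K_i\cap O(Z_i)\quad(i\le k),\qquad H_i=K_i\cap\{f_i=0\},\quad G_i=H_i\cap O(R_i)\quad(i<k).$$
We show that the sets $C_i$ and $G_i$ form a tower of height $k$ for $(\mathrm{post}^*(A),\mathrm{pre}^*(B))$.

- *Claim: $C_i\supseteq G_i\supseteq C_{i+1}$.* We have $Z_i\subseteq R_i\subseteq Z_{i+1}$. Further, $K_{i+1}\subseteq H_i$, since $f_i$ vanishes on $A_{i+1}\subseteq A_i$ and $U_{i+1}\subseteq V_i$.

- *Claim: $\emptyset\ne\operatorname{ri}C_i\subseteq\mathrm{post}^*(A)$.* By (I1) and (I2), $\operatorname{ri}K_i$ consists of the vectors $a+Fx$ with $a\in\operatorname{ri}A_i$, $x\ge0$ and $\operatorname{supp}(x)=U_i$. A place that is empty at such an $a$ is empty on all of $A_i$. So $Z_i$ is the largest siphon of $\mathcal N_{W_{i-1}}$ that is empty at $a$.

  By Lemma 2.2, a run with support $U_i$ leads from $a$ into $\operatorname{ri}K_i\cap\operatorname{ri}O(Z_i)$. By (I3), this intersection is $\operatorname{ri}C_i$. Now let $m=a+Fx$ be any of its points. We have just seen that a run with support $U_i$ starts in $a$. Another one ends in $m$, because $m$ marks every place touched by $U_i$. Theorem 2.1 gives $a\to^*m$.

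- *Claim: $\operatorname{ri}G_i$ meets $\mathrm{pre}^*(B)$.* Apply the transpose of Lemma 2.2 to $b_i$ and $V_i$. It gives $x\ge0$, supported in $V_i$, such that $b_i-\varepsilon Fx$ lies in $\operatorname{ri}O(R_i)$ and reaches $b_i\in B$, for all $\varepsilon\in(0,1]$.

  Both $b_i$ and $b_i+Fx$ lie in $H_i$, so $b_i-\varepsilon Fx\in\operatorname{aff}H_i$. Since $b_i\in\operatorname{ri}H_i$, this marking lies in $\operatorname{ri}H_i$ for small $\varepsilon$. By (I3), it then lies in $\operatorname{ri}G_i$.

Proposition 4.3(3) gives $k\le\dim C_1+1$. Hence the algorithm stops, and Items 1 and 4 hold. Items 2 and 3 follow from Propositions 3.4 and 4.3.

*Running time.* There are at most $|P|+1$ rounds. The places that are empty on $A_i$ are found by linear programming, and largest siphons and traps by the usual fixed-point computation. It remains to prevent the coefficients from growing from round to round.

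We keep each nonempty $A_i$ described by the atoms of $A$, including $m(p)\ge0$, with some non-strict ones turned into equalities. Relaxing the strict atoms then describes $\operatorname{cl}A_i$. Suppose that $A_{i+1}\ne\emptyset$. Since $g_i\ge0$ on $\operatorname{cl}A_i$, the set $\operatorname{cl}A_i\cap\{g_i\le0\}$ is a face of $\operatorname{cl}A_i$. This face is obtained by turning into equalities the atoms whose functions vanish on it, and linear programming identifies them. None of them is strict in $A$, as $A_{i+1}\neq\emptyset$. So $A_{i+1}$ has a description of the same kind.

Thus every call to Lemma 5.2 has an input of size linear in that of $(\mathcal N,A,B)$. If the atoms of $A$ are homogeneous, then so are those of each $A_i$, and hence $f_i(0)=0$. ∎

The lower bound never uses invariance. So neither invariance nor local closure costs an additional clause:

**Corollary 5.3.** *For nonempty polytopes with $A\not\to^*B$, the following numbers are equal and computable in polynomial time:*

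- *the fewest clauses of a locally closed separator for $(A,B)$;*
- *the fewest clauses of an interpolant in DNF for $(\mathrm{post}^*(A),\mathrm{pre}^*(B))$;*
- *the greatest height of a tower for $(\mathrm{post}^*(A),\mathrm{pre}^*(B))$.*

**Remark 5.4.** If $A$ may be a finite set, then minimizing the number of clauses is NP-hard, even without transitions. Take a simple graph with vertex set $P$ and neighborhoods $N(p)$. Let $A$ consist of the unit vectors, and let $B$ be defined by $m(P)=1$ and $m(p)\le m(N(p))$ for all $p$. The midpoint of the unit vectors of two adjacent vertices lies in $B$, so a clause that avoids $B$ covers an independent set. Conversely, if $I$ is independent, then the clause $m(P\setminus I)\le0$ covers $I$ and avoids $B$. The minimum is therefore the chromatic number.

## 6. Checking ladders is in $\mathrm{TC}^0$

The coNP-hardness result of [BE24, Sect. 7.1] rests on the difficulty of testing whether an arbitrary DNF holds on a polytope. For a ladder, (L4) replaces this test by linearly many systems of inequalities.

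**Theorem 6.1.** *Let $A$ and $B$ be polytopes. Every ladder for $(A,B)$ of height $r$ can be extended in polynomial time by $3r+1$ refutations, with which (L1)–(L5) can be checked in uniform $\mathrm{TC}^0$. No refutations are needed if $A$ is a singleton and $B$ is either a singleton or of the form $\{m:m\ge b\}$.*

*Proof.* Sums of products of rationals can be computed and compared in uniform $\mathrm{TC}^0$ [HAB02]. We have $t\in W_i$ iff, for all $j\le i$, it holds that $t\notin Z_j^\bullet$, $f_j[t]=0$ and $t\notin{}^\bullet R_j$. So all the sets $U_i,V_i,W_i$ can be computed in parallel. The inclusions between sets of places and (L1)–(L3) are then checked directly.

Conditions (L4) and (L5) say that the following $3r+1$ polytopes are empty:
$$A_i\cap\{m(Z_i)>0\},\qquad A_i\cap\{f_i<0\},\qquad A_{r+1},\qquad B\cap\{g_i>0\}.$$
In a capped ladder, $B\cap\{g_r>0\}$ is replaced by $B\cap\{f_r\ge0\}$. Each polytope is described by atoms taken from $A$, $B$ and the ladder, together with $m\ge0$. We attach a refutation to each. Checking a refutation amounts to checking signs and one linear identity.

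If $A$ is a singleton, then (L4) is checked by evaluation, and likewise for $B$ and (L5). An affine function is nonpositive (resp. negative) on $\{m:m\ge b\}$ iff it is so at $b$ and no variable has a positive coefficient. ∎

## 7. Bi-separators

Let $\mathcal N^\times$ be the disjoint union of $\mathcal N^{\mathsf T}$ and $\mathcal N$. Its markings are pairs $(m,m')$ of markings of $\mathcal N$, and a step moves $m$ backward or $m'$ forward. With this notation, the definitions of [BE24] read as follows. A *bi-separator* for $(m_{\rm src},m_{\rm tgt})$ is a formula that is preserved by the steps of $\mathcal N^\times$, holds at $(m_{\rm src},m_{\rm src})$ and $(m_{\rm tgt},m_{\rm tgt})$, and fails at $(m_{\rm src},m_{\rm tgt})$. A bi-separator for $(A,B)$ meets these conditions for all $m_{\rm src}\in A$ and $m_{\rm tgt}\in B$. A *locally closed bi-separator* is moreover homogeneous and locally closed in $\mathcal N^\times$.

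Call a bi-separator *reflexive* if it holds on $\mathrm{Id}=\{(m,m):m\in\mathbb R_+^P\}$. The formulas built in the proof of [BE24, Thm. 5.1] are reflexive.

**Corollary 7.1.** *Given nonempty polytopes with $A\not\to^*B$, one can compute in polynomial time a reflexive locally closed bi-separator for $(A,B)$ in $\mathcal N$ that has the fewest clauses among reflexive bi-separators in DNF. It has a certificate that can be checked in $\mathrm{TC}^0$.*

*Proof.* Reflexive bi-separators for $(A,B)$ are exactly the separators for $(\mathrm{Id},A\times B)$ in $\mathcal N^\times$. In this net, $\mathrm{post}^*(\mathrm{Id})=\{(m,m'):m\to^*m'\text{ in }\mathcal N\}$, which avoids $A\times B$. The polytope $\mathrm{Id}$ is given by homogeneous atoms. Apply Theorems 5.1 and 6.1. ∎

### 7.1. The bound for two markings

**Theorem 7.2.** *If $m_{\rm src}\not\to^*m_{\rm tgt}$, then one can compute in polynomial time a reflexive locally closed bi-separator for $(m_{\rm src},m_{\rm tgt})$ with*
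$$r\le\min(|P|,\lceil|T|/2\rceil)+1$$
*clauses, each with at most $r+1$ atoms. Every reflexive bi-separator for $(m_{\rm src},m_{\rm tgt})$ in DNF has at least $r$ clauses.*

We show that $r$ is the number of stages in the recursion of [BE24, Sect. 5], which we recall. Let $d=m_{\rm tgt}-m_{\rm src}$, $D_1=\emptyset$ and $T_1=T$. At stage $i$, if $d\notin\operatorname{cone}(T_i)$, then stop and let $r=i$. Otherwise, let:

- $T_i'\subseteq T_i$ be the largest support of a solution $x\ge0$ of $Fx=d$ with $\operatorname{supp}(x)\subseteq T_i$;
- $Q_i$ be the largest siphon of $\mathcal N_{T_i'}$ that is empty at $m_{\rm src}$;
- $S_i$ be the largest trap of $\mathcal N_{T_i'}$ that is empty at $m_{\rm tgt}$;
- $D_{i+1}=Q_i\cup S_i$, and $T_{i+1}$ be the set of transitions of $T_i'$ that do not touch $D_{i+1}$.

*Proof of Theorem 7.2.* Consider a stage $i$ that does not stop. No transition of $T_i$ touches $D_i$, so $d$ vanishes on $D_i$. Each place of $D_i$ is empty at one of the two markings, and hence at both. Therefore
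$$D_i\subseteq Q_i\cap S_i.\tag{3}$$
If no transition of $T_i'$ touched $D_{i+1}$, then Lemma 2.2, its transpose and Theorem 2.1 would give $m_{\rm src}\to^*m_{\rm tgt}$. Therefore
$$T_{i+1}\subsetneq T_i'\quad\text{and}\quad D_i\subsetneq D_{i+1}.\tag{4}$$
So the recursion stops, and $r\le|P|+1$.

*The bound in terms of $|T|$.* We claim that $|T_i'\setminus T_{i+1}'|\ge2$ for all $i\le r-2$. Otherwise, by (4), this difference is a singleton $\{t\}$, and $t$ is the only transition of $T_i'$ that touches $D_{i+1}$. The vector $d$ vanishes on $D_{i+1}$, and it equals $Fx$ for some $x$ with support $T_i'$. So $\Delta_t$ vanishes on $D_{i+1}$, and $t$ both consumes from and produces into $D_{i+1}$.

By (3), $D_{i+1}\subseteq Q_{i+1}\cap S_{i+1}$. Hence $Q_{i+1}$ remains a siphon, and $S_{i+1}$ remains a trap, when $t$ is added to $T_{i+1}'$. The maximality of $Q_i$ and $S_i$ gives $D_{i+2}\subseteq D_{i+1}$, which contradicts (4). This proves the claim.

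If $r\ge2$, we obtain $|T|\ge2(r-2)+|T_{r-1}'|\ge2r-3$. Thus $r\le\lceil|T|/2\rceil+1$.

*The ladder.* Let $i<r$ and $t\in T_i\setminus T_i'$. The system $x\ge0$, $Fx=d$, $x(t)>0$ has no solution in $\mathbb R^{T_i}$. A refutation has the form $\gamma+\sum_u\mu_ux(u)=y\cdot(Fx-d)$, so $y\cdot\Delta_u=\mu_u\ge0$ and $y\cdot d=-\gamma$. Evaluating it at a solution with support $T_i'$ shows that $\gamma=0$ and that $\mu$ vanishes on $T_i'$. Hence $\mu_t>0$. These vectors $y$ are the exclusion functions of [BE24].

Let $y_i$ be their sum over all such $t$. Then $y_i\cdot d=0$, and $y_i\cdot\Delta_u\ge0$ for $u\in T_i$, with equality iff $u\in T_i'$. At the last stage, Lemma 2.3 gives $y_r$ with $y_r\cdot d<0$ and $y_r\cdot\Delta_u\ge0$ for $u\in T_r$.

Write $\uplus$ for the union of a set in the first component of $\mathcal N^\times$ with a set in the second. Define a capped ladder by
$$Z_i=D_i\uplus D_i,\qquad f_i(m,m')=y_i\cdot(m'-m),\qquad R_i=Q_i\uplus S_i\ \ (i<r),\qquad R_r=Z_r.$$
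The required inclusions follow from (3). We show by induction that $U_i=T_i\uplus T_i$, checking (L1)–(L3) on the way. This is clear for $i=1$, as $Z_1=\emptyset$.

Both copies of $u$ have $f_i[u]=y_i\cdot\Delta_u$. This gives (L2), and $V_i=T_i'\uplus T_i'$ for $i<r$. Condition (L3) holds for $i<r$ because siphons of $\mathcal N$ are traps of $\mathcal N^{\mathsf T}$, and for $i=r$ because $U_r$ does not touch $Z_r$. In the second component of $\mathcal N^\times_{W_i}$, the set $Q_i$ is a siphon and $S_i$ is untouched, so $D_{i+1}$ is a siphon. The first component is symmetric. This gives (L1) for $i+1$, and $U_{i+1}=T_{i+1}\uplus T_{i+1}$.

On $\mathrm{Id}$, every $f_i$ vanishes, and $g_i(m,m)=m(Q_i)+m(S_i)$ for $i<r$. This gives (L4). At $(m_{\rm src},m_{\rm tgt})$, we have $g_i=0$ for $i<r$, and $f_r<0$. This gives (L5). So the formula of the ladder is a reflexive locally closed bi-separator, with $r$ clauses of at most $r+1$ atoms. All linear programs above use only $F$ and $d$, so it is computed in polynomial time.

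*The tower.* Let $E(U)=\{(m,m')\in\mathbb R^P\times\mathbb R^P:m'-m\in\operatorname{cone}(U)\}$, and let
$$C_i=E(T_i)\cap O(Z_i)\quad(i\le r),\qquad G_i=E(T_i')\cap O(R_i)\quad(i<r).$$
These sets form a descending chain. By (I2), $\operatorname{ri}E(U)$ consists of the pairs $(m,m+Fx)$ with $x\ge0$ and $\operatorname{supp}(x)=U$.

Taking $m$ with support $P\setminus D_i$ and a small $x$ with support $T_i$ shows that $\operatorname{ri}E(T_i)$ meets $\operatorname{ri}O(Z_i)$. By (I3), their intersection is $\operatorname{ri}C_i$. In each of its pairs $(m,m')$, both markings mark all places touched by $T_i$. So $m\to^*m'$ by Theorem 2.1, and $\operatorname{ri}C_i\subseteq\mathrm{post}^*(\mathrm{Id})$.

For $i<r$, Lemma 2.2 and its transpose give $x_1,x_2\ge0$, supported in $T_i'$, such that
$$m_{\rm src}\to^*m=m_{\rm src}+\varepsilon Fx_1\qquad\text{and}\qquad m'=m_{\rm tgt}-\varepsilon Fx_2\to^*m_{\rm tgt},$$
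with $(m,m')\in\operatorname{ri}O(R_i)$. Write $d=Fx$ with $\operatorname{supp}(x)=T_i'$. Then $m'-m=F(x-\varepsilon x_1-\varepsilon x_2)$, so $(m,m')\in\operatorname{ri}E(T_i')$ for small $\varepsilon$. By (I3), this pair lies in $\operatorname{ri}G_i$. It reaches $(m_{\rm src},m_{\rm tgt})$ in $\mathcal N^\times$.

We thus have a tower of height $r$, and Proposition 4.3(1) gives the lower bound. ∎

**Example 7.3.** For the instance of Example 3.5, we have $T_1'=\{t_1,t_2,t_3\}$, $Q_1=\{p_4\}$, $S_1=D_2=\{p_1,p_2,p_4\}$ and $T_2=\emptyset$. The bi-separator displayed in [BE24] has four clauses. Ours has two:
$$\begin{aligned}&[\,m(p_4)\le m'(p_4)\ \wedge\ m'(p_1)+m'(p_2)+2m'(p_4)>0\,]\ \vee\\&[\,m(D_2)+m'(D_2)\le0\ \wedge\ m(p_4)\le m'(p_4)\ \wedge\ m'(p_3)\le m(p_3)\,].\end{aligned}$$

**Remark 7.4.** Without reflexivity, we obtain the optimum up to a factor of two. For $m\in\{m_{\rm src},m_{\rm tgt}\}$, the ray $\{\lambda(m,m):\lambda>0\}$ is a polytope given by homogeneous atoms. By homogeneity, every locally closed bi-separator separates each of these two rays from $(m_{\rm src},m_{\rm tgt})$ in $\mathcal N^\times$. Apply Theorem 5.1 to each ray and take the disjunction. The result is a locally closed bi-separator with at most twice as many clauses as any other.

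### 7.2. Tightness of the bound

**Proposition 7.5.** *For all values of $|P|\ge1$ and $|T|\ge0$, there are a net and markings $m_{\rm src}\not\to^*m_{\rm tgt}$ for which every reflexive bi-separator in DNF has at least $\min(|P|,\lceil|T|/2\rceil)+1$ clauses.*

*Proof.* Let $k=\min(|P|,\lceil|T|/2\rceil)$. The case $k=0$ is trivial. Otherwise it suffices to use $k$ places and $2k-1$ transitions, since we can pad with isolated empty places and isolated transitions. Take places $p_1,\dots,p_k$, and transitions $u_1,\dots,u_k$ and $v_1,\dots,v_{k-1}$, where
$$\begin{aligned}u_j&\colon p_j\to2p_j,&\quad v_j&\colon p_j+p_{j+1}\to0&&\text{for odd }j,\\u_j&\colon2p_j\to p_j,&\quad v_j&\colon0\to p_j+p_{j+1}&&\text{for even }j.\end{aligned}$$
Let $(m_{\rm src},m_{\rm tgt})$ be $(0,p_k)$ if $k$ is odd, and $(p_k,0)$ if $k$ is even.

We show by induction that $D_i=\{p_1,\dots,p_{i-1}\}$, and that $T_i$ consists of the transitions of index at least $i$. Let $i\le k$. A solution of $Fx=d$ is given by
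$$x(u_j)=\frac1{k-i+1},\qquad x(v_j)=\frac{j-i+1}{k-i+1}\qquad(j\ge i).$$
So $T_i'=T_i$. If $i$ is odd, then $\{p_i\}$ is a siphon of $\mathcal N_{T_i}$ that is empty at $m_{\rm src}$. If $i$ is even, then it is a trap that is empty at $m_{\rm tgt}$. So $p_i\in D_{i+1}$.

Let $j>i$ be odd. Then $p_j\notin Q_i$, because $v_{j-1}$ produces into $p_j$ and has no input. Also $p_j\notin S_i$, because either $v_j$ consumes from $p_j$ and has no output, or $j=k$ and $m_{\rm tgt}$ marks $p_j$. The case of even $j>i$ is symmetric. This completes the induction.

The recursion therefore stops at stage $r=k+1$. The ladder in the proof of Theorem 7.2 exists whenever the recursion stops, so $m_{\rm src}\not\to^*m_{\rm tgt}$. The tower in that proof gives the lower bound. ∎

## 8. Quadratic size is unavoidable in DNF

The formula of a ladder has $O(r^2)$ atom occurrences, while its nested form has $O(r)$. The next result shows that this gap is inherent to DNF. It assumes neither reflexivity, homogeneity nor local closure.

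**Proposition 8.1.** *For every $k\ge1$, there are a net with $2k+1$ places and $3k$ transitions, and markings $m_{\rm src}\not\to^*m_{\rm tgt}$, such that every separator and every bi-separator in DNF has at least $k$ clauses and at least $k(k-1)/2$ atom occurrences.*

*Proof.* Substituting $m_{\rm src}$ for the first argument turns a bi-separator into a separator, so it suffices to treat separators. Take places $z_1,\dots,z_{k+1},c_1,\dots,c_k$ and, for $1\le i\le k$, transitions
$$u_i\colon0\to z_i+c_i,\qquad u_i'\colon c_i\to z_i,\qquad v_i\colon c_i+z_{i+1}\to c_i.$$
For $w\in(-1,1)^k$, let $\langle w\rangle$ be the marking with $1+w_i$ tokens in $z_i$ for $i\le k$, one token in $z_{k+1}$, and no other tokens. Let $m_{\rm src}=\langle0\rangle+z_{k+1}$ and $m_{\rm tgt}=\langle0\rangle-z_{k+1}$.

Consider a nonempty run from $m_{\rm src}$, and let $i$ be the least index of its transitions. As $c_i$ is initially empty, the run uses $u_i$. None of its transitions consumes from $z_i$, so it does not end in $m_{\rm tgt}$. Hence $m_{\rm src}\not\to^*m_{\rm tgt}$.

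Suppose that the first nonzero entry of $w$ is $w_i>0$. Let $x(u_i)=x(u_i')=w_i/2$ and $x(v_k)=1$. For $i<j\le k$, let $x(u_j)=x(u_j')=1/2$ and $x(v_{j-1})=1-w_j$. Then
$$Fx=\langle w\rangle-m_{\rm src}=m_{\rm tgt}-\langle-w\rangle,$$
and $\operatorname{supp}(x)$ consists of the transitions of index at least $i$. From a marking that marks $z_1,\dots,z_{k+1}$, we can fire small amounts of $u_j,u_j',v_j$ in this order. From a marking that marks $z_1,\dots,z_k$, we can fire small amounts of $u_j',u_j,v_j$ backward in this order. Theorem 2.1 gives
$$m_{\rm src}\to^*\langle w\rangle\quad\text{and}\quad\langle-w\rangle\to^*m_{\rm tgt}.\tag{5}$$

Let $Y=\mathrm{pre}^*(\{m_{\rm tgt}\})$, and define
$$C_j=\{\langle w\rangle:w_1=\dots=w_{j-1}=0,\ w_j\ge0\},\qquad G_j=\{\langle w\rangle:w_1=\dots=w_j=0\}.$$
Fix $i\le k$, and let $X_i=\bigcup_{j\ge i}\operatorname{ri}C_j$. By (5), every separator holds on $X_i$, and $C_i\supseteq G_i\supseteq\dots\supseteq C_k$ is a tower for $(X_i,Y)$. The clauses of a separator that meet $X_i$ form an interpolant for $(X_i,Y)$. By Proposition 4.3, there are at least $k-i+1$ of them. For $i=1$, this gives $k$ clauses.

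Each of these clauses has at least $i-1$ atoms. Indeed, it holds at some $\langle w\rangle$ with $w_1=\dots=w_{i-1}=0$. If it had fewer atoms, then their functions would all be constant along some direction $w'\ne0$ that involves only the first $i-1$ coordinates. Choose $w'$ small, with a negative first nonzero entry. Then $\langle w+w'\rangle$ satisfies the clause, and it lies in $Y$ by (5). This is impossible.

So, for each $1\le\ell<k$, at least $k-\ell$ clauses have at least $\ell$ atoms. Summing over $\ell$ gives $k(k-1)/2$. ∎

## 9. Conclusion

For convex polytopes of markings in a continuous Petri net, the fewest clauses of a separator in DNF equals the greatest height of a tower. A separator of this size can be found in polynomial time. It is locally closed, it refers only to the given net, and it has a certificate that can be checked in $\mathrm{TC}^0$. For two markings, the exact worst case for reflexive bi-separators in DNF is $\min(|P|,\lceil|T|/2\rceil)+1$ clauses.

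Two related quantities are only approximated here: the fewest atoms of a quantifier-free separator, within a factor of three, and the fewest clauses of a locally closed bi-separator for two markings that need not be reflexive, within a factor of two. We do not know whether either can be computed exactly in polynomial time.
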